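\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage{thmtools,thm-restate}
\usepackage[colorlinks=true]{hyperref}

\declaretheorem[name=Theorem,numberwithin=section]{theorem}
\declaretheorem[name=Lemma,sibling=theorem]{lemma}
\declaretheorem[name=Proposition,sibling=theorem]{proposition}
\declaretheorem[name=Assumption,sibling=theorem,style=definition]{assumption}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\vh}{\bm{h}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\mH}{\bm{H}}
\newcommand{\bH}{\bar{\bm{H}}}
\newcommand{\mD}{\bm{D}}
\newcommand{\mI}{\bm{I}}
\newcommand{\mW}{\bm{W}}
\newcommand{\mX}{\bm{X}}
\newcommand{\rmR}{\mathbf{R}}
\newcommand{\rmS}{\mathbf{S}}
\newcommand{\Gso}{\widetilde{\bm{A}}}
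\newcommand{\gV}{\mathcal{V}}
\newcommand{\TC}{\mathsf{TC}}
\newcommand{\MP}{\mathsf{MP}}
\newcommand{\BT}{B_{\mathsf{T}}}
\newcommand{\BS}{B_{\mathsf{S}}}
\newcommand{\LT}{L_{\mathsf{T}}}
\newcommand{\LS}{L_{\mathsf{S}}}
\newcommand{\tu}{\theta_{\mathsf{u}}}
\newcommand{\tm}{\theta_{\mathsf{m}}}
\newcommand{\sw}{\mathsf{w}}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Over-squashing Bound for\\
Spatiotemporal Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spatiotemporal Graph Neural Networks (STGNNs) move information along the edges of a graph and along time, and either axis can become a bottleneck. For convolutional STGNNs, Marisca, Bamberger, Alippi and Bronstein bounded the sensitivity of an output to an input by the product of a spatial and a temporal factor. Their proof combines two inductions, a factorization of Jacobians and an earlier theorem for static graphs. We give a proof of a few lines that relies on no earlier sensitivity bound. Run the network on two inputs, and record the distances between corresponding representations in a node-by-time matrix. At worst, a spatial layer multiplies this matrix on the left and a temporal layer multiplies it on the right. The theorem follows with its original constants, for every ordering of the layers and for nonsmooth activations. The same computation shows that the bound is attained.
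\end{abstract}

\section{Introduction}
\label{sec:intro}

Graph neural networks (GNNs) build the representation of a node by repeatedly collecting messages from its neighbors. Some inputs may end up with almost no influence on the result, a failure known as \emph{over-squashing}~\citep{alon} and usually studied through bounds on Jacobians~\citep{topping,dg23,dg24}. When each node carries a time series, spatiotemporal GNNs (STGNNs) add layers that work along the time axis. \emph{Time-then-space} (TTS) models place all of these layers first, while \emph{time-and-space} (T\&S) models alternate them with message passing~\citep{gao}.

\citet{marisca} studied both designs for message-passing temporal convolutional networks (MPTCNs). Their main theorem bounds each input--output Jacobian by a quantity that depends on how many temporal and spatial layers there are, but not on how they are grouped into blocks. Their proof follows the hierarchy of the architecture, from layers to stacks, from stacks to a block, and from a block to the network. To our knowledge, it is the only proof available.

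Since the blocks play no role in the conclusion, we remove them from the argument. The task then reduces to following one nonnegative matrix through the layers. The contributions of this note are:

\begin{enumerate}[leftmargin=1.5em]
  \item Two single-layer estimates, each an application of the triangle inequality, in which space and time act on opposite sides of the same matrix. (Section~\ref{sec:prop})
  \item A self-contained proof of the theorem of \citet{marisca} from these estimates. The purely spatial and purely temporal bounds, which were ingredients of the original proof, become special cases. (Section~\ref{sec:main})
  \item A network that attains the bound, which shows that TTS and T\&S models have the same maximal sensitivity. (Section~\ref{sec:main})
\end{enumerate}

\section{Background}
\label{sec:background}

\paragraph{Problem setting}
Let $\gV$ be a set of $N$ nodes, observed over $T$ time steps ending at $t$. A \emph{state} $\mH$ assigns a vector $\vh^v_j\in\mathbb{R}^d$ to each node $v\in\gV$ and lag $j\in\{0,\dots,T-1\}$, where lag $j$ stands for time $t-j$. Vectors carry the Euclidean norm and matrices the spectral norm. Inequalities between matrices are entrywise, and $\ve_u$, $\ve_i$ are standard basis vectors.

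Two nonnegative matrices describe the topology. The graph shift operator $\Gso=(\tilde a^{uv})\in\mathbb{R}^{N\times N}$ gives the weight of the edge from $u$ to $v$; directed edges and self-loops are allowed.\footnote{Nonnegativity of $\Gso$ is explicit in \citep{dg24} and implicit in \citep{marisca}, whose bound could otherwise be negative. For signed weights, our proof of the upper bound holds with $|\tilde a^{uv}|$ in place of $\tilde a^{uv}$ in \eqref{eq:S} and \eqref{eq:space}.} The lower-triangular matrix $\rmR\in\mathbb{R}^{T\times T}$ gives the weight $\rmR_{ij}$ with which lag $i$ feeds lag $j$. A standard causal convolution of kernel size $P$ has $\rmR_{ij}=1$ for $0\le i-j<P$ and $\rmR_{ij}=0$ otherwise.

\paragraph{Temporal and spatial layers}
We use the layers of \citep{marisca}, written with column vectors. A temporal convolution and a message-passing layer map states to states by
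\begin{align}
  \TC(\mH)^v_j &= \sigma\Big(\sum_{i\ge j}\rmR_{ij}\,\mW_{i-j}\,\vh^v_i\Big), \label{eq:tc}\\
  \MP(\mH)^v_j &= \xi\Big(\Theta_{\mathsf U}\vh^v_j+\Theta_{\mathsf M}\sum_{u\in\gV}\tilde a^{uv}\,\phi\big(\vh^v_j,\vh^u_j\big)\Big). \label{eq:mp}
\end{align}
The activations $\sigma$ and $\xi$ act coordinatewise, and $\mW_p=0$ for taps outside the kernel. The $d\times d$ weight matrices and the message function $\phi$ may change from layer to layer. An MPTCN consists of $L$ blocks, each made of $\LT$ temporal layers followed by $\LS$ spatial layers. It is TTS if $L=1$ and T\&S if $L>1$.

\begin{assumption}
\label{ass}
In every layer, $\norm{\mW_p}\le\sw$, $\norm{\Theta_{\mathsf U}}\le\tu$ and $\norm{\Theta_{\mathsf M}}\le\tm$, where $\tm>0$. The activations $\sigma$ and $\xi$ are Lipschitz with constants $c_\sigma$ and $c_\xi$, and
\[
  \norm{\phi(\vx,\vy)-\phi(\bar\vx,\bar\vy)}\le c_1\norm{\vx-\bar\vx}+c_2\norm{\vy-\bar\vy}.
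\]
\end{assumption}

In \citep{marisca}, the conditions on the functions are stated through derivatives: $|\sigma'|\le c_\sigma$, $|\xi'|\le c_\xi$, and the two partial Jacobians of $\phi$ have norms at most $c_1$ and $c_2$. These imply the conditions above by the mean value inequality, applied to one argument of $\phi$ at a time. As in \citep{dg24,marisca}, set
\begin{equation}
  \label{eq:S}
  \rmS:=\frac{\tu}{\tm}\mI+c_1\diag\big(\Gso^\top\bm 1\big)+c_2\Gso\in\mathbb{R}^{N\times N}.
\end{equation}

\paragraph{Spatiotemporal over-squashing}
Let $F$ be the map from input states to output states computed by an MPTCN. The result we reprove is \citep[Theorem~5.1]{marisca}: for all nodes $u,v$ and lags $i,j$,
\begin{equation}
  \label{eq:target}
  \norm{\frac{\partial F(\mH)^v_j}{\partial\vh^u_i}}
  \le (c_\xi\tm)^{L\LS}(c_\sigma\sw)^{L\LT}\big(\rmS^{L\LS}\big)_{uv}\big(\rmR^{L\LT}\big)_{ij}.
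\end{equation}
The original proof has five stages. It (i) bounds the Jacobian of one temporal layer, (ii) extends this to a temporal stack by induction, (iii) imports the bound of \citet{dg24} for a spatial stack, (iv) factorizes the Jacobian of one block, and (v) runs a second induction over blocks, in which a double sum over intermediate nodes and lags is separated into two matrix products.

\section{Propagation of perturbations in STGNNs}
\label{sec:prop}

A Jacobian has a source and a target, each with a node and a lag, so the argument above has to carry four indices. Comparing two runs of the network takes only two. Define the \emph{gap matrix} $\Delta(\mH,\bH)\in\mathbb{R}^{N\times T}$ of two states by
\[
  \Delta(\mH,\bH)_{vj}:=\norm{\vh^v_j-\bar\vh^v_j}.
\]
Its rows are nodes and its columns are lags. A temporal layer therefore mixes columns, and a spatial layer mixes rows.

\begin{restatable}[Single layer]{lemma}{onelayer}
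\label{lem:layer}
Under Assumption~\ref{ass}, any two states with gap matrix $\mD=\Delta(\mH,\bH)$ satisfy
\[
  \Delta\big(\TC(\mH),\TC(\bH)\big)\le c_\sigma\sw\,\mD\,\rmR,
  \qquad
  \Delta\big(\MP(\mH),\MP(\bH)\big)\le c_\xi\tm\,\rmS^\top\mD .
\]
\end{restatable}

See Appendix~\ref{app:bound} for the proof. The weights, the nonlinearities and the feature dimension enter the argument only through this lemma.

\section{Over-squashing in MPTCNs}
\label{sec:main}

When Lemma~\ref{lem:layer} is applied along a network, the spatial factors collect on the left and the temporal factors on the right. This already gives the main result.

\begin{restatable}{theorem}{mainthm}
\label{thm:main}
Let $F$ be a composition, in any order, of $\BT$ temporal layers and $\BS$ spatial layers satisfying Assumption~\ref{ass}. For all nodes $u,v$ and lags $i,j$, and at every state $\mH$ where the derivative exists,
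\[
  \norm{\frac{\partial F(\mH)^v_j}{\partial\vh^u_i}}
  \le
  \underbrace{(c_\xi\tm)^{\BS}(c_\sigma\sw)^{\BT}\vphantom{\big(\rmR^{\BT}\big)_{ij}}}_{\mathrm{model}}\,
  \underbrace{\big(\rmS^{\BS}\big)_{uv}\big(\rmR^{\BT}\big)_{ij}}_{\mathrm{topology}} .
\]
\end{restatable}

See Appendix~\ref{app:bound} for the proof. Taking $\BT=L\LT$ and $\BS=L\LS$ gives exactly \eqref{eq:target}. Taking $\BS=0$ gives the temporal bound of \citep[Theorem~4.1]{marisca}, and taking $\BT=0$ gives the static bound of \citep{dg24}.

The proof also explains the agreement between the two designs. \textbf{TTS and T\&S models obey the same bound because matrix multiplication is associative}: exchanging two adjacent layers of different types replaces $\rmS^\top(\mD\rmR)$ by $(\rmS^\top\mD)\rmR$. Moreover, no intermediate layer is ever differentiated, so ReLU networks are covered even when some pre-activations are zero.

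\paragraph{Tightness}
A common upper bound leaves open the possibility that one design can reach it and the other cannot. The next statement, which is not needed for Theorem~\ref{thm:main}, rules this out.

\begin{restatable}{proposition}{tightprop}
\label{prop:tight}
Fix nonnegative $\Gso$ and $\rmR$, the constants in Assumption~\ref{ass}, and an ordering of the layers. Some choice of weights, activations and message functions satisfying the assumption gives equality in Theorem~\ref{thm:main}, for all $u,v,i,j$ and $\mH$ simultaneously.
\end{restatable}

See Appendix~\ref{app:tight} for the proof. Hence, for given $\BT$ and $\BS$, \textbf{the largest sensitivity achievable under Assumption~\ref{ass} is the same for every ordering of the layers}.

\section{Related work}
\label{sec:related}

Over-squashing was identified by \citet{alon}, and its analysis through Jacobians was developed in \citep{topping,dg23,dg24}. The layer \eqref{eq:mp} and the matrix $\rmS$ come from \citet{dg24}. They motivate $\rmS$ with a scalar model with linear messages, and the network of Proposition~\ref{prop:tight} is a spatiotemporal version of that model. The closest work is that of \citet{marisca}, to whom the bound \eqref{eq:target} and its consequence for TTS and T\&S models are due. The two halves of Lemma~\ref{lem:layer} are finite-difference forms of the one-layer bounds of these two papers. What we add is to apply both to a single node-by-time matrix, which removes the need to treat stacks and blocks. Among later works, \citet{kim} use \eqref{eq:target} in a study of graph structure learning and analyze its spatial factor spectrally, and \citet{hankemeier} derive sensitivity bounds for a temporal attention layer.

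The tools we use are classical. Controlling a nonlinear map by a nonnegative matrix acting on a vector of norms is standard in the theory of fixed-point iterations~\citep{ortega,robert}. Its scalar version is the familiar product of layerwise Lipschitz constants~\citep{szegedy}. The independent action of graph and time operators on a time-varying signal is the principle behind separable graph-temporal filters~\citep{isufi}. In that language, our proof shows that the gap matrix of a nonlinear MPTCN is dominated by the output of a separable linear filter.

\section{Conclusions}
\label{sec:conclusions}

The spatiotemporal over-squashing bound follows from two single-layer inequalities that act on opposite sides of one matrix. This proof keeps the original constants, applies to any ordering of the layers, and points directly to a network for which the bound is exact.

\paragraph{Limitations and future work}
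Proposition~\ref{prop:tight} concerns the maximum over all networks satisfying Assumption~\ref{ass}. It does not say that trained TTS and T\&S models have similar Jacobians. Like the original theorem, our result also takes the graph to be the same at every time step, and without this the order of the layers can matter. If the only edge is $u\to v$ and it exists only at time $t-1$, a spatial layer followed by a temporal one can carry information from $u$ to the output of $v$ at time $t$, while the reverse order cannot. Sharp bounds for such graphs, and for layers that couple the two axes, are left open here.

\begin{thebibliography}{12}

\bibitem[Alon and Yahav(2021)]{alon}
U.~Alon and E.~Yahav.
\newblock On the bottleneck of graph neural networks and its practical implications.
\newblock In \emph{International Conference on Learning Representations}, 2021.

\bibitem[Topping et~al.(2022)]{topping}
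J.~Topping, F.~Di~Giovanni, B.~P. Chamberlain, X.~Dong, and M.~M. Bronstein.
\newblock Understanding over-squashing and bottlenecks on graphs via curvature.
\newblock In \emph{International Conference on Learning Representations}, 2022.

\bibitem[Di~Giovanni et~al.(2023)]{dg23}
F.~Di~Giovanni, L.~Giusti, F.~Barbero, G.~Luise, P.~Li\`o, and M.~M. Bronstein.
\newblock On over-squashing in message passing neural networks: The impact of width, depth, and topology.
\newblock In \emph{International Conference on Machine Learning}, 2023. arXiv:2302.02941.

\bibitem[Di~Giovanni et~al.(2024)]{dg24}
F.~Di~Giovanni, T.~K. Rusch, M.~M. Bronstein, A.~Deac, M.~Lackenby, S.~Mishra, and P.~Veli\v{c}kovi\'c.
\newblock How does over-squashing affect the power of GNNs?
\newblock \emph{Transactions on Machine Learning Research}, 2024. arXiv:2306.03589.

\bibitem[Gao and Ribeiro(2022)]{gao}
J.~Gao and B.~Ribeiro.
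\newblock On the equivalence between temporal and static equivariant graph representations.
\newblock In \emph{International Conference on Machine Learning}, 2022.

\bibitem[Marisca et~al.(2025)]{marisca}
I.~Marisca, J.~Bamberger, C.~Alippi, and M.~M. Bronstein.
\newblock Over-squashing in spatiotemporal graph neural networks.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2025. arXiv:2506.15507.

\bibitem[Kim and Jang(2026)]{kim}
M.~Kim and B.~Jang.
\newblock Bilevel graph structure learning, revisited: Inner-channel origins of the reported gain.
\newblock arXiv:2605.07577, 2026.

\bibitem[Hankemeier and Schilling(2026)]{hankemeier}
V.~Hankemeier and M.~Schilling.
\newblock Stochastic parroting in temporal attention -- regulating the diagonal sink.
\newblock arXiv:2602.10956, 2026.

\bibitem[Ortega and Rheinboldt(1970)]{ortega}
J.~M. Ortega and W.~C. Rheinboldt.
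\newblock \emph{Iterative Solution of Nonlinear Equations in Several Variables}.
\newblock Academic Press, 1970.

\bibitem[Robert et~al.(1975)]{robert}
F.~Robert, M.~Charnay, and F.~Musy.
\newblock It\'erations chaotiques s\'erie-parall\`ele pour des \'equations non-lin\'eaires de point fixe.
\newblock \emph{Aplikace matematiky}, 20(1):1--38, 1975.

\bibitem[Szegedy et~al.(2014)]{szegedy}
C.~Szegedy, W.~Zaremba, I.~Sutskever, J.~Bruna, D.~Erhan, I.~Goodfellow, and R.~Fergus.
\newblock Intriguing properties of neural networks.
\newblock In \emph{International Conference on Learning Representations}, 2014.

\bibitem[Isufi et~al.(2016)]{isufi}
E.~Isufi, G.~Leus, and P.~Banelli.
\newblock 2-dimensional finite impulse response graph-temporal filters.
\newblock arXiv:1605.08964, 2016.

\end{thebibliography}

\appendix
\section*{Appendix}
\section{Proofs}

Each statement is repeated above its proof. Appendix~\ref{app:bound} contains the whole proof of the main theorem, and Appendix~\ref{app:tight} treats the case of equality.

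\subsection{Sensitivity bound of MPTCNs}
\label{app:bound}

\onelayer*

\begin{proof}
A $c$-Lipschitz function applied coordinatewise is $c$-Lipschitz for the Euclidean norm. So \eqref{eq:tc}, \eqref{eq:mp} and the triangle inequality give, for every $v$ and $j$,
\begin{align}
  \norm{\TC(\mH)^v_j-\TC(\bH)^v_j}
    &\le c_\sigma\sum_{i}\rmR_{ij}\,\sw\,\mD_{vi}
     = c_\sigma\sw\,(\mD\rmR)_{vj}, \label{eq:time}\\
  \norm{\MP(\mH)^v_j-\MP(\bH)^v_j}
    &\le c_\xi\Big(\tu\mD_{vj}+\tm\sum_{u}\tilde a^{uv}\big(c_1\mD_{vj}+c_2\mD_{uj}\big)\Big) \notag\\
    &= c_\xi\tm\,(\rmS^\top\mD)_{vj}. \label{eq:space}
\end{align}
The last equality is the definition \eqref{eq:S} of $\rmS$, since $\sum_u\tilde a^{uv}=(\Gso^\top\bm 1)_v$.
\end{proof}

\mainthm*

\begin{proof}
Put $C=(c_\xi\tm)^{\BS}(c_\sigma\sw)^{\BT}$. Multiplication by a nonnegative matrix, on either side, preserves entrywise inequalities, so Lemma~\ref{lem:layer} can be applied to one layer after another. Each spatial layer adds a factor $c_\xi\tm\rmS^\top$ on the left, and each temporal layer adds a factor $c_\sigma\sw\rmR$ on the right. Whatever their order,
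\[
  \Delta\big(F(\mH),F(\bH)\big)\le C\,\big(\rmS^{\BS}\big)^{\top}\,\Delta(\mH,\bH)\,\rmR^{\BT}.
\]
Now obtain $\bH$ from $\mH$ by adding $\varepsilon\vz$ to $\vh^u_i$, where $\varepsilon>0$ and $\norm{\vz}=1$. Then $\Delta(\mH,\bH)=\varepsilon\,\ve_u\ve_i^\top$, and the $(v,j)$ entry of the inequality reads
\[
  \norm{F(\bH)^v_j-F(\mH)^v_j}\le\varepsilon\,C\,\big(\rmS^{\BS}\big)_{uv}\big(\rmR^{\BT}\big)_{ij}.
\]
Divide by $\varepsilon$, let $\varepsilon\to0$, and take the supremum over $\vz$.
\end{proof}

\paragraph{Pointwise hypotheses}
The argument also applies if the derivatives of $\sigma$, $\xi$ and $\phi$ are assumed to exist and obey their bounds only at the arguments met in one forward pass. In that case, fix the source node and lag, and let $\mD_{vj}$ be the norm of the Jacobian of the current representation at $(v,j)$ with respect to the input at the source. The chain rule bounds the entries of this matrix after one more layer by the right-hand sides of \eqref{eq:time} and \eqref{eq:space}. For the source $(u,i)$ the matrix starts at $\ve_u\ve_i^\top$, so the same iteration gives the same bound.

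\subsection{Tightness of the bound}
\label{app:tight}

\tightprop*

\begin{proof}
In every layer take $\sigma(x)=c_\sigma x$, $\xi(x)=c_\xi x$, $\phi(\vx,\vy)=c_1\vx+c_2\vy$, $\Theta_{\mathsf U}=\tu\mI_d$, $\Theta_{\mathsf M}=\tm\mI_d$, and $\mW_p=\sw\mI_d$ for each tap of the kernel. Assumption~\ref{ass} holds, and the $d$ feature coordinates evolve independently and identically. Arrange one of them as a matrix $\mX\in\mathbb{R}^{N\times T}$. By \eqref{eq:tc} and \eqref{eq:mp}, a temporal layer maps $\mX$ to $c_\sigma\sw\,\mX\rmR$ and a spatial layer maps it to $c_\xi\tm\,\rmS^\top\mX$. With $C$ as above, $F$ therefore maps $\mX$ to $C(\rmS^{\BS})^\top\mX\,\rmR^{\BT}$, and
\[
  \frac{\partial F(\mH)^v_j}{\partial\vh^u_i}
  =C\,\big(\rmS^{\BS}\big)_{uv}\big(\rmR^{\BT}\big)_{ij}\,\mI_d .
\]
The scalar factor is nonnegative, so it equals the norm of this Jacobian.
\end{proof}

\end{document}
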